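# Global Convergence of Markovian Score Climbing under Unbounded Importance Weights: A Sharp Stepsize Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Markovian score climbing fits a variational distribution to a posterior using a Markov chain whose proposal is the distribution being fitted. Existing guarantees assume stable iterates or bounded importance weights. For Gaussian approximations the weights are unbounded even on elementary targets. We analyze the natural-gradient algorithm without either assumption, for all bounded perturbations of log-concave targets and from every initialization. With stepsizes of order $t^{-\gamma}$, $0<\gamma\le1$, the iterates always converge in probability to the optimal Gaussian. Almost sure convergence is governed by the tail index $k\in[0,1]$ of the importance weights at the optimum: it holds if $\gamma>k$ or $\gamma=1$, and fails with probability one if $\gamma<k$. In particular, the Robbins–Monro conditions are not sufficient.

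## 1 Introduction

| Reference | Stability | Requirement on the sampler | Guarantee |
|---|---|---|---|
| Andrieu and Moulines (2006) | reprojection | fixed defensive component | almost sure |
| Naesseth et al. (2020) | assumed | ergodicity conditions | almost sure |
| Kim et al. (2022) | boundedness assumed | bounded weights | finite-time rate |
| **This paper** | **proved** | **unbounded weights allowed** | **global, with a sharp threshold** |

*Table 1: Guarantees for fitting a proposal to the output of its own chain.*

Variational inference with the inclusive divergence $\mathrm{KL}(\pi\|q)$ seeks an approximation $q$ that covers the mass of a posterior $\pi$. Its gradient is an expectation under $\pi$, which cannot be sampled directly. Markovian score climbing (MSC; Naesseth et al., 2020) and joint stochastic approximation (Ou and Song, 2020) therefore alternate one step of a $\pi$-invariant chain, which proposes from the current $q$, with one gradient step on $q$.

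The analysis is difficult because each update depends on the other. A poor proposal makes the chain stick, and a stuck chain pulls the proposal toward a point mass. Existing results break this loop by assumption. Naesseth et al. (2020) assume that the iterates are bounded and return to a compact set, and impose the ergodicity conditions of Gu and Kong (1998). Kim et al. (2022) obtain rates when the weight $\pi/q$ is uniformly bounded.

Bounded weights are a severe restriction for Gaussian $q$. They fail at the optimum itself for Laplace targets and for Bayesian logistic regression (Section 5). The chain is then not geometrically ergodic even when it is given the optimal proposal (Mengersen and Tweedie, 1996; Andrieu et al., 2018). This leaves the following question:

*Does Markovian score climbing converge without bounded weights or assumed stability, and for which stepsizes?*

We answer it for the full-covariance Gaussian family with natural-gradient updates. Our contributions are as follows.

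- We prove global stability and convergence in every dimension. The algorithm uses one transition per update, with no projection, covariance floor, weight clipping or defensive mixture. The target may be nonsmooth or confined to a convex set.
- We identify the critical stepsize exponent for almost sure convergence as the tail index of the weights at the optimum. Stepsizes of order $1/t$ always succeed. For a Laplace target every slower power fails, including those with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

### 1.1 Related Work

**Adaptive MCMC.** MSC is an adaptive sampler. Andrieu and Moulines (2006) fit an independence proposal mixed with a fixed component, and develop the Poisson equation approach that we use locally. Andrieu et al. (2015) prove stability by combining Lyapunov functions for the state and the parameter, under drift conditions. For adaptive random-walk proposals, Saksman and Vihola (2010) treat unbounded domains with a covariance floor, and Vihola (2011) studies its removal. Chotard (2026) proves ergodicity of adaptive samplers under an assumed probability bound.

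**Unbounded weights.** Deligiannidis et al. (2024) and Daeijavad and Asoodeh (2026) analyze independent Metropolis–Hastings with unbounded weights and a fixed proposal. The tail index $k$ is the quantity targeted by the Pareto diagnostic for importance sampling and variational inference (Yao et al., 2018; Vehtari et al., 2024). We show that it also determines the admissible stepsizes.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\preceq$ for the semidefinite order. A density and its measure share a symbol. Unnumbered constants $c,C>0$ are deterministic and may change between lines.

## 2 Preliminaries

### 2.1 Inclusive Variational Inference

Let $\pi$ be a density on $\mathbb R^d$. Put $p=d+1$ and $z(x)=(1,x)\in\mathbb R^p$. We represent $\mathcal N(m,\Sigma)$ by its moment matrix

$$A=\begin{pmatrix}1&m^\top\\ m&\Sigma+mm^\top\end{pmatrix}\succ0 .$$

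Then $\det A=\det\Sigma$, and the density is

$$q_A(x)=c_d(\det A)^{-1/2}e^{-Q_A(x)/2},\qquad Q_A(x)=z(x)^\top A^{-1}z(x)=1+(x-m)^\top\Sigma^{-1}(x-m).$$

The minimizer of $\mathrm{KL}(\pi\|q_A)$ is $A_*=\mathbb E_\pi[zz^\top]$. We write $q_*,Q_*,\Sigma_*$ for the corresponding quantities. The optimality gap is

$$\mathcal E(A)=\tfrac12\big(\operatorname{tr}(A^{-1}A_*)-p-\log\det(A^{-1}A_*)\big).$$

It tends to zero if and only if $A\to A_*$.

### 2.2 Importance-Weighted Markov Kernels

Let $w=w_A=\pi/q_A$. From a state $x$ with $\pi(x)>0$, set $Y^0=x$ and draw $Y^1,\dots,Y^N$ independently from $q_A$. We call these $N+1$ points the *candidates*. The next state $X'$ is chosen by one of two rules.

- **Conditional importance sampling (CIS):** select $Y^i$ with probability proportional to $w(Y^i)$.
- **Independent Metropolis–Hastings (IMH, $N=1$):** select $Y^1$ with probability $\min\{1,w(Y^1)/w(x)\}$, and otherwise keep $x$.

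Denote either kernel by $P_A$. It consists of an atom at $x$ and a density, which is respectively

$$\psi_A(x,y)=\mathbb E\,\frac{N\pi(y)}{w(x)+w(y)+\sum_{i=2}^Nw(Y^i)},\qquad \psi_A(x,y)=\frac{\pi(y)}{\max\{w(x),w(y)\}}.$$

Since $\pi(x)\psi_A(x,y)$ is symmetric, $P_A$ preserves $\pi$.

**Lemma 1.** *Both kernels have the following properties.*

*(a) We have $\psi_A(x,y)\le N\pi(y)/w(x)$. If $q_A\{w\le W\}\ge\frac12$ and $w(x),w(y)\le W$, then $\psi_A(x,y)\ge2^{-N}\pi(y)/W$.*

*(b) The loss $L=\log\big(\max_{0\le i\le N}w(Y^i)/w(X')\big)\ge0$ satisfies $\mathbb Ee^L\le N+1$. Given the candidates, $w(X')\ge w(Y^1)$ with probability at least $1/(N+1)$.*

*(c) If $(1-\delta)A\preceq A'\preceq(1+\delta)A$ with $\delta\le\frac12$, then*

$$|\log q_{A'}(x)-\log q_A(x)|+\|P_{A'}(x,\cdot)-P_A(x,\cdot)\|_{\rm TV}\le C\delta\,Q_A(x).$$

## 3 Natural-Gradient Markovian Score Climbing

In the moment parameters, the natural gradient (Amari, 1998) of $\log q_A(x)$ is $z(x)z(x)^\top-A$. This gives the following algorithm.

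> **Algorithm 1: Natural-gradient MSC**
>
> **Input:** $X_0$ with $\pi(X_0)>0$, any moment matrix $A_0\succ0$, stepsizes $\eta_t\in(0,1)$.
>
> **For** $t=0,1,2,\dots$
> 1. Draw $Y_t^1,\dots,Y_t^N\sim q_{A_t}$ and set $Y_t^0=X_t$.
> 2. Select $X_{t+1}$ by CIS or IMH.
> 3. Set $A_{t+1}=(1-\eta_t)A_t+\eta_t\,z(X_{t+1})z(X_{t+1})^\top$.

Our only assumption concerns the target.

**Assumption 1.** *We have $\pi=e^{-U-b}$, where $U:\mathbb R^d\to[0,\infty]$ is convex and lower semicontinuous with $\min U=0$, and $b$ is measurable with $|b|\le\bar b<\infty$.*

This covers every log-concave distribution, as well as multimodal perturbations of any bounded size. As usual for integrable log-concave functions, $U(x)\ge c|x|-C$. Hence $\pi$ is bounded and has exponential tails.

The next lemma shows that staying at a point never increases the weight of that point.

**Lemma 2 (Self-correction).** *Let $A'=(1-\eta)A+\eta z(x)z(x)^\top$ with $0<\eta<1$, and let $v=1+\eta(Q_A(x)-1)$. Then*

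$$\det A'=(1-\eta)^dv\det A,\qquad Q_{A'}(x)=\frac{Q_A(x)}v\le\min\Big\{Q_A(x),\frac1\eta\Big\},\qquad w_{A'}(x)\le w_A(x).$$

## 4 Main Theory

Define the tail index of the weights at the optimum by

$$k=\frac1{\alpha_*}\in[0,1],\qquad \alpha_*=\sup\Big\{\alpha\ge1:\int\pi^\alpha q_*^{1-\alpha}<\infty\Big\}.$$

**Theorem 1.** *Let Assumption 1 hold, and let $\eta_t=a(t+t_0)^{-\gamma}$ with $a,t_0>0$, $\eta_0<1$ and $\gamma\in(0,1]$. For either kernel and every initialization of Algorithm 1:*

1. *$\mathcal E(A_t)\to0$ in probability, and $\liminf_t\lambda_{\min}(A_t-A_*)\ge0$ almost surely.*
2. *If $\gamma=1$ or $\gamma>k$, then $\mathcal E(A_t)\to0$ almost surely.*
3. *If $\gamma<k$, then $\limsup_t\mathcal E(A_t)\ge c$ almost surely, for a constant $c>0$.*

Below the threshold, parts 1 and 3 show that $A_t$ almost surely has no limit. It makes infinitely many excursions, and asymptotically these can only inflate the moment matrix. The threshold does not depend on $a$ or $N$, so a smaller stepsize constant or a larger fixed number of proposals does not remove it.

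### 4.1 Proof Sketch

Far from the optimum, we cannot control the chain or the proposal separately. We therefore control them through one potential. Complete proofs are in the Supplementary Material.

**Step 1: Energy analysis.** Let $F$ be the running average of $e^{\lambda U(X_t)}$, with $\lambda\asymp1/\log t$. The proposal matches the moments of points already visited. By convexity, it has a constant probability of proposing a point with $\lambda U\le\log F+C$, however ill-conditioned it is. This bounds the growth rate of $\log F$.

**Step 2: Joint stability analysis.** Consider $\Phi=\log F-\kappa\log\det A$ for a small constant $\kappa$. If $U$ is steep on the proposal's ellipsoid, then $F$ falls. Otherwise the chain equilibrates within the ellipsoid. In that case either $\det A$ grows quickly or the proposal already covers $\pi$. Thus $\Phi$ decreases except in this last case.

**Step 3: Tail analysis.** Points of moderate weight are averaged correctly. A proposal $y$ of large weight is held for at most about $w(y)$ steps. The expected contribution of such points is therefore bounded by a tail probability of $\pi$, up to logarithms.

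**Step 4: Threshold analysis.** The largest weights up to time $t$ reach order $t^k$, whereas the algorithm averages over about $t^\gamma$ steps. If $\gamma>k$, no single visit matters. If $\gamma<k$, single visits displace the iterate infinitely often.

## 5 Examples

**Gaussian or compactly supported targets.** Here $\pi/q_*$ is bounded, so $k=0$. Every $\gamma\in(0,1]$ gives almost sure convergence.

**Exponential tails.** For Laplace, logistic and exponential targets, the integral defining $\alpha_*$ diverges for every $\alpha>1$. Hence $k=1$, and almost sure convergence holds exactly when $\gamma=1$.

**Bayesian logistic regression.** Take the prior $\mathcal N(0,\sigma^2I)$. The likelihood lies between $e^{-C(1+|x|)}$ and $1$. The integral is therefore finite if $(\alpha-1)/\lambda_{\min}(\Sigma_*)<\alpha/\sigma^2$, and infinite under the strict reverse inequality. Since $\Sigma_*\preceq\sigma^2I$ by strong log-concavity,

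$$k=1-\lambda_{\min}(\Sigma_*)/\sigma^2 .$$

If the data reduce the variance tenfold in some direction, every $\gamma<0.9$ fails. This statement is asymptotic, and the excursions may be very rare when the posterior is nearly Gaussian.

## 6 Conclusion and Discussion

Natural-gradient MSC with Gaussian proposals is stable without safeguards, and the tail index of its weights is the critical stepsize exponent. We do not decide the boundary case $\gamma=k<1$ or give finite-time rates. The negative result extends to ordinary gradients (Remark 1), while the stability proof uses the moment form of the natural gradient.

---

# Supplementary Material

## A Proof of the Main Theorem

Write $q_t,Q_t,w_t,P_t$ for the quantities associated with $A_t$, and $\mathcal F_t$ for the history up to $(X_t,A_t)$. *Eventually* means almost surely for all sufficiently large indices.

A fresh proposal has $Q_t(Y_t^i)-1\sim\chi^2_d$, and Lemma 2 gives $Q_{t+1}(X_{t+1})\le Q_t(X_{t+1})$. By Borel–Cantelli, eventually

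$$\max_{0\le i\le N}Q_t(Y_t^i)\le3\log t. \tag{1}$$

Lemma 2 then gives

$$\log\det A_{t+1}-\log\det A_t=\eta_t\big(Q_t(X_{t+1})-p+o(1)\big). \tag{2}$$

Divide time into windows $I_j=[\tau_j,\tau_{j+1})$, where $\tau_0=3$ and $\tau_{j+1}-\tau_j=\ell_j=\lceil\tau_j^{\gamma/2}\rceil$. Put $\Delta_j=\sum_{t\in I_j}\eta_t\asymp\tau_j^{-\gamma/2}$. We abbreviate $\tau=\tau_j$.

Since $z(x)z(x)^\top\preceq Q_t(x)A_t$, (1) implies $(1-\eta_t)A_t\preceq A_{t+1}\preceq(1+3\eta_t\log t)A_t$. Hence, eventually,

$$(1-\tau^{-\gamma/3})A_\tau\preceq A_t\preceq(1+\tau^{-\gamma/3})A_\tau\qquad(\tau_j\le t\le\tau_{j+2}). \tag{3}$$

By Lemma 1(c), uniformly over the candidates $y$ at these times,

$$Q_\tau(y)\le4\log\tau,\qquad |Q_t(y)-Q_\tau(y)|=o(1),\qquad |\log q_t(y)-\log q_\tau(y)|=o(1). \tag{4}$$

The following averaging lemma needs no control of the chain outside the set $E_j$.

**Lemma 3 (Local averaging).** *Let a set $E_j$, a function $f_j$ and a number $W_j>0$ be determined by $\mathcal F_\tau$. Call $j$ admissible if*

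- *$f_j$ vanishes off $E_j$, $\pi(f_j)=0$ and $|f_j|\le(\log\tau)^5$;*
- *$w_\tau\le W_j$ on $E_j$, $q_\tau(E_j)\ge\frac12$ and $\pi(E_j)/W_j\ge\tau^{-\gamma/6}$.*

*Almost surely, $\sum_{t\in I_j}\eta_tf_j(X_{t+1})=o(\Delta_j)$ along admissible windows.*

### A.1 Energy analysis

Choose a measure $\nu_0$ on $p$ affinely independent points of $\{U<\infty\}$, with masses large enough that $A_0\preceq\int zz^\top d\nu_0$. Set $\nu_{t+1}=(1-\eta_t)\nu_t+\eta_t\delta_{X_{t+1}}$. By induction, for a constant $C_0\ge1$,

$$A_t\preceq\int zz^\top d\nu_t\preceq C_0A_t. \tag{5}$$

In particular, the mass of $\nu_t$ lies in $[1,C_0]$. Define $F_t(\lambda)=\int e^{\lambda U}d\nu_t\ge1$. Since $|x|\le C(1+U(x))$,

$$\|A_t\|\le C\lambda^{-2}F_t(\lambda)\qquad(0<\lambda\le1). \tag{6}$$

**Lemma 4 (Low-energy proposals).** *There are $r\ge1$ and $c_1>0$, depending only on $d$ and $C_0$, such that for all $t$ and $\lambda>0$ the set*

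$$D_t(\lambda)=\{y:\ Q_t(y)\le r,\ \lambda U(y)\le\log F_t(\lambda)+r\}$$

*has volume at least $c_1\sqrt{\det A_t}$.*

**Lemma 5 (Energy tracking).** *For each $c_2>0$ there is $C_1\ge1$, depending only on $c_2$ and $N$, with the following property. Let $B_j$ be sets determined by $\mathcal F_\tau$ with $q_\tau(B_j)\ge2c_2$, and let $J_j=\lceil3c_2^{-1}\log\tau\rceil$. Then, eventually,*

$$U(X_{t+1})\le\sup_{B_j}U+C_1\log\tau\qquad(\tau_j+J_j\le t<\tau_{j+2}).$$

### A.2 Joint stability analysis

We need one more consequence of convexity. If the target restricted to a large ellipsoid is concentrated well inside it, then so is the whole target.

**Lemma 6 (Local to global).** *For each $M\ge1$ there are $\rho_0$ and $C_2$ with the following property. If $\rho\ge\rho_0$, $E=\{Q_A\le\rho\}$, $\pi(E)>0$ and $\mathbb E_\pi[Q_A\mid E]\le M$, then $A\succeq A_*/C_2$.*

**Theorem 2 (Stability).** *The event*

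$$\mathcal G_t=\big\{(\log t)^{-1/5}I\preceq A_t\preceq(\log t)^3I\big\}$$

*holds eventually.*

*Proof.* We choose the constants in the following order. Let

$$\kappa=\frac1{100p},\qquad M=p+\frac{e^{r+2}+1}\kappa,$$

and take $\rho_0,C_2$ from Lemma 6. Fix $x_*$ with $U(x_*)=0$, and set

$$\rho=\max\{\rho_0,\ r,\ 2p,\ M,\ C_2Q_*(x_*)\},\qquad 2c_2=2^{-d}c_1c_de^{-\rho/2}.$$

Thus any subset of $\{Q_t\le\rho\}$ with volume at least $2^{-d}c_1\sqrt{\det A_t}$ has $q_t$-measure at least $2c_2$. Take $C_1$ from Lemma 5, and define

$$\lambda_j=\frac1{C_1\log\tau},\qquad h_j=\log F_\tau(\lambda_j)\ge0,\qquad \Phi_j=h_j-\kappa\log\det A_\tau .$$

Let $E_j=\{Q_\tau\le\rho\}$ and $D_j=D_\tau(\lambda_j)\subseteq E_j$. Let $y_j$ minimize $U$ on $E_j$, with value $u_j$. All estimates below hold eventually.

**Bounds for every window.** Apply Lemma 5 in the preceding window, to the sets $D_{\tau_{j-1}}(\lambda_j)$. Since $\nu_{\tau_{j-1}}\le2\nu_{\tau_j}$, we obtain

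$$\lambda_jU(X_{t+1})\le h_j+r+2\qquad(t\in I_j). \tag{7}$$

As $U\ge0$ and $\lambda_{j+1}\le\lambda_j$,

$$e^{h_{j+1}-h_j}\le e^{-\Delta_j}+\sum_{t\in I_j}\eta_te^{\lambda_jU(X_{t+1})-h_j}. \tag{8}$$

Hence $h_{j+1}-h_j\le e^{r+2}\Delta_j$. By (2) and (4),

$$\log\frac{\det A_{\tau_{j+1}}}{\det A_\tau}=\sum_{t\in I_j}\eta_t\big(Q_\tau(X_{t+1})-p\big)+o(\Delta_j)\ge-p\Delta_j. \tag{9}$$

In particular, $\Phi_{j+1}-\Phi_j\le C\Delta_j$. We now distinguish three cases.

**Case 1: $\lambda_ju_j\le h_j-r-6$.** By convexity, $\lambda_jU\le h_j-3$ on $(D_j+y_j)/2\subseteq E_j$. So $B_j=E_j\cap\{\lambda_jU\le h_j-3\}$ has $q_\tau(B_j)\ge2c_2$. Apply Lemma 5 to these sets, taking $B_j=D_j$ in all other windows. It gives $\lambda_jU(X_{t+1})\le h_j-2$ after the first $J_j=o(\ell_j)$ steps of $I_j$.

Using (7) for those first steps, (8) yields $h_{j+1}-h_j\le-(1-e^{-2}-o(1))\Delta_j$. Together with (9), this gives

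$$\Phi_{j+1}-\Phi_j\le-\Delta_j/4. \tag{10}$$

**Case 2: $\lambda_ju_j>h_j-r-6$ and $\bar Q_j:=\mathbb E_\pi[Q_\tau\mid E_j]>M$.** On $D_j$ we have $\lambda_j(U-u_j)\le2r+6$. By convexity, $U\le u_j+2r+6$ on $(1-\lambda_j)y_j+\lambda_jD_j\subseteq E_j$. Therefore

$$\pi(E_j)\ge c\lambda_j^de^{-u_j}\sqrt{\det A_\tau},\qquad \sup_{E_j}w_\tau\le W_j:=Ce^{-u_j}\sqrt{\det A_\tau}.$$

Also $q_\tau(E_j)\ge1-p/\rho\ge\frac12$. Lemma 3 thus applies to $f_j=\mathbf 1_{E_j}(Q_\tau-\bar Q_j)$.

Since $\bar Q_j>M$ and $\rho\ge M$, we have $Q_\tau\ge f_j+M$ everywhere. The left side of (9) is therefore at least $(M-p-o(1))\Delta_j$. By the choice of $M$, (10) holds again.

**Case 3: $\lambda_ju_j>h_j-r-6$ and $\bar Q_j\le M$.** Lemma 6 gives $A_\tau\succeq A_*/C_2$. Then $x_*\in E_j$, so $u_j=0$ and $h_j<r+6$. Consequently $\Phi_j\le C$.

**Combining the cases.** Hadamard's inequality gives $\det A\le\|A\|^d$, because $A_{11}=1$. By (6),

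$$\Phi_j\ge0.99\,h_j-0.02\log\log\tau_j-C. \tag{11}$$

On the other hand, $\sum_{i<j}\Delta_i\ge c\log\tau_j$. So (10) cannot hold for all large $j$, and Case 3 occurs infinitely often.

For large $j$, let $i\le j$ be the latest window in Case 3, and let $S=\sum_{i\le l<j}\Delta_l$. Then $\Phi_j\le C-S/4$, and (11) gives

$$S\le0.08\log\log\tau_j+C,\qquad h_j\le0.03\log\log\tau_j+C.$$

The first bound implies $A_{\tau_j}\succeq e^{-2S}A_{\tau_i}\succeq c(\log\tau_j)^{-0.16}I$. The second and (6) imply $\|A_{\tau_j}\|\le C(\log\tau_j)^{2.03}$. Estimate (3) extends both bounds to all times. ∎

### A.3 Tail analysis

This subsection proves part 1 of Theorem 1. Define the *heavy set* $H_t=\{y:w_t(y)>t^{\gamma/10}\}$. On $\mathcal G_t$,

$$w_t(y)\le C(\log t)^{3d/2}e^{Q_t(y)/2},\qquad Q_t(y)\le(\log t)^{1/5}(1+|y|^2).$$

Hence there is a deterministic $t_1$ such that, on $\mathcal G_t$ with $t\ge t_1$,

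$$H_t\subseteq\Big\{Q_t\ge\frac\gamma{10}\log t\Big\}\cap\big\{|y|>(\log t)^{1/3}\big\},\qquad \pi(H_t)\le e^{-(\log t)^{1/4}}. \tag{12}$$

Let $\omega_{t,T}=\eta_t\prod_{t<u<T}(1-\eta_u)$ and $z_t=z(X_t)$. These weights sum to at most one, and each tends to zero as $T\to\infty$. Unrolling the update gives

$$A_T-A_*=o(1)+\sum_{t<T}\omega_{t,T}\big(z_{t+1}z_{t+1}^\top-A_*\big).$$

**Moderate weights.** Let $E_j'=\{w_\tau\le\tau^{\gamma/8},\ Q_\tau\le4\log\tau\}$. Eventually $E_j'$ contains the ball of radius $(\log\tau)^{1/3}$. Thus $\pi(E_j')\to1$ and $G_j:=\mathbb E_\pi[zz^\top\mid E_j']\to A_*$. Moreover, $|z|^2\le4(\log\tau)^4$ on $E_j'$, and $q_\tau(E_j')\ge\frac12$ by Markov's inequality. So Lemma 3 applies to each entry of $\mathbf 1_{E_j'}(zz^\top-G_j)$.

Within a window, $\omega_{t,T}/\eta_t$ is constant up to a factor $1+O(\Delta_j)$. This variation and the last incomplete window are negligible, because $\Delta_j(\log\tau)^5\to0$. Therefore, almost surely,

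$$A_T-A_*=o(1)+\sum_{t<T}\omega_{t,T}\,\chi_t\big(z_{t+1}z_{t+1}^\top-A_*\big), \tag{13}$$

where $\chi_t=\mathbf 1\{X_{t+1}\notin E_j'\}$ for $t\in I_j$. By (4), eventually $\chi_t\le\mathbf 1\{X_{t+1}\in H_t\}$.

**The almost sure lower bound.** The ratio $\omega_{t,T}/\eta_t$ increases in $t$ and is at most one. Summing (2) by parts and using Theorem 2,

$$\sum_{\sqrt T\le t<T}\omega_{t,T}Q_t(X_{t+1})\le p+1+2\max_{\sqrt T\le t\le T}|\log\det A_t|\le C\log\log T.$$

By (12), the heavy times in this range have total weight $O(\log\log T/\log T)$. The total weight of the times before $\sqrt T$ also vanishes. So $\sum_t\omega_{t,T}\chi_t\to0$, and (13) gives $\liminf_T\lambda_{\min}(A_T-A_*)\ge0$.

**Heavy visits.** Suppose the chain moves to a fresh proposal $x=X_{s+1}$. Its *visit* consists of the times $t\ge s$ with $X_{s+1}=\dots=X_{t+1}$. By Lemma 2, $w_t(x)$ does not increase during the visit. The times of the visit with $x\in H_t$ therefore form a finite initial segment, whose length we call $n_s$. The same holds for the initial stay at $X_0$. Any fixed number of early visits thus contributes $o(1)$ to (13).

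Eventually, each visit with $n_s\ge1$ has three properties.

1. We have $|z(x)|^2\le3(\log s)^4$, by (1) and Theorem 2.

2. At each heavy time $t<T$ of the visit, $\omega_{t,T}\le2\omega_{s,T}$. Indeed, for $t>s$ we have $A_t=\beta A_s+(1-\beta)z(x)z(x)^\top$ with $\beta=\prod_{s\le u<t}(1-\eta_u)$. Lemma 2 and (12) give $2\le Q_t(x)\le1/(1-\beta)$, so $\beta\ge\frac12$. Since the stepsizes decrease, $\omega_{t,T}\le\omega_{s,T}/\beta$.

3. We have $n_s\le w_s(x)\log^2s$. Indeed, suppose that $u>s$, the chain is still at $x\in H_u$, and $\mathcal G_u$ holds. Lemma 1(a) applies with $W=w_u(x)\ge2$, by Markov's inequality. The chain leaves with probability at least $2^{-N}\pi(H_u^c)/w_u(x)\ge2^{-N-1}/w_s(x)$. Surviving $\lfloor w_s(x)\log^2s\rfloor$ such steps has probability at most $e^{-c\log^2s}$, which is summable.

Substituting these bounds into (13) gives, almost surely,

$$\|A_T-A_*\|\le o(1)+CZ_T,\qquad Z_T=\sum_{t_1\le s<T}\omega_{s,T}\,\xi_s, \tag{14}$$

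where

$$\xi_s=(\log s)^6\,\mathbf 1_{\mathcal G_s}\sum_{i=1}^Nw_s(Y_s^i)\mathbf 1\{Y_s^i\in H_s\}.$$

Since $w_sq_s=\pi$, (12) implies

$$\mathbb E[\xi_s\mid\mathcal F_s]\le e_s:=N(\log s)^6e^{-(\log s)^{1/4}}\to0. \tag{15}$$

Hence $\mathbb EZ_T\to0$, and $A_T\to A_*$ in probability. This proves part 1. ∎

### A.4 Threshold analysis

Let $\mathcal I(\alpha,\beta)=\int\pi^\alpha e^{\beta Q_*/2}$ for $\alpha>0$. The next lemma shows that the tail index is robust to small changes of the proposal.

**Lemma 7.** *If $1<\alpha<\alpha_*$, then $\mathcal I$ is finite in a neighborhood of $(\alpha,\alpha-1)$. If $\alpha>\alpha_*$, then it is infinite in a neighborhood of that point.*

**Proof of part 2 of Theorem 1.** If $\gamma=1$, then $\sum_s\eta_se_s<\infty$, so $\sum_s\eta_s\xi_s<\infty$ almost surely. Since $\omega_{s,T}\le\eta_s$, dominated convergence gives $Z_T\to0$.

Now let $k<\gamma<1$. Choose $\alpha\in(1/\gamma,\alpha_*)$ and $k'\in(1/\alpha,\gamma)$. By Lemma 7, $\mathcal I(\alpha,(1+\epsilon)(\alpha-1))<\infty$ for some $\epsilon>0$.

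By Theorem 2 and part 1, the event $\mathcal G_s\cap\{A_s\succeq A_*/(1+\epsilon)\}$ holds eventually. On this event,

$$\mathbb E[w_s(Y_s^i)^\alpha\mid\mathcal F_s]=\int\pi^\alpha q_s^{1-\alpha}\le C(\log s)^C.$$

Since $\alpha k'>1$, Markov's inequality and Borel–Cantelli show that $\xi_s\le s^{k'}$ eventually. It therefore suffices to treat the sum $Z_T'$ obtained by replacing $\xi_s$ with $\min\{\xi_s,s^{k'}\}$.

We have $\max_{s<T}\omega_{s,T}s^{k'}\le CT^{k'-\gamma}$. For $s\ge T/2$ this follows from $\omega_{s,T}\le\eta_s$, and for $s<T/2$ from $\omega_{s,T}\le e^{-cT^{1-\gamma}}$. Put $\theta=T^{\gamma-k'}/C$. The inequality $e^x\le1+2x$ on $[0,1]$ and (15) give

$$\mathbb P(Z_T'>\delta)\le\exp\Big(-\theta\delta+2\theta\sum_s\omega_{s,T}e_s\Big).$$

For every $\delta>0$ this is summable in $T$. Thus $Z_T\to0$ almost surely, and (14) concludes the proof. ∎

**Proof of part 3 of Theorem 1.** Choose $\gamma'\in(\gamma,k)$ and put $\alpha=1/\gamma'>\alpha_*$. For $0<\epsilon\le\frac12$, define the neighborhood

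$$\mathcal V=\{A:(1-\epsilon)A_*^{-1}\preceq A^{-1}\preceq(1+\epsilon)A_*^{-1}\}.$$

For $A\in\mathcal V$ we have $q^-\le q_A\le q^+$, where $q^-=ce^{-(1+\epsilon)Q_*/2}$ and $q^+=Ce^{-(1-\epsilon)Q_*/2}$. Put $w^-=\pi/q^+\le w_A$. By Lemma 7, we can fix $\epsilon$ so small that $\gamma'-6\epsilon>\gamma$ and

$$\int(w^-)^\alpha q^-=c\,\mathcal I\big(\alpha,\ \alpha(1-\epsilon)-(1+\epsilon)\big)=\infty.$$

As $q^-$ is a finite measure, it follows that $\sum_tq^-\{w^-\ge t^{\gamma'}\}=\infty$.

Let $\Omega_T=\{A_t\in\mathcal V\text{ for all }t\ge T\}$. When $A_t\in\mathcal V$, Lemma 1(b) gives

$$\mathbb P\big(w_t(X_{t+1})\ge t^{\gamma'}\mid\mathcal F_t\big)\ge\frac{q^-\{w^-\ge t^{\gamma'}\}}{N+1}.$$

By the conditional Borel–Cantelli lemma, $w_t(X_{t+1})\ge t^{\gamma'}$ infinitely often, almost surely on $\Omega_T$. On that event, (1) also gives $Q_*(X_{t+1})\le6\log t$ eventually. Since $w^-\ge cw_te^{-\epsilon Q_*}$, infinitely often

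$$w^-(X_{t+1})\ge ct^{\gamma'-6\epsilon}. \tag{16}$$

Condition on $\mathcal F_{t+1}$ at a large time satisfying (16). Put $x=X_{t+1}$ and $n=\lceil2t^\gamma/a\rceil$. While the iterate is in $\mathcal V$, each step leaves $x$ with probability at most $N/w^-(x)=o(1/n)$, by Lemma 1(a). So with probability at least $\frac12$, either the iterate leaves $\mathcal V$ or the chain stays at $x$ for $n$ further steps.

In the second case, $A_{t+n+1}=\beta A_{t+1}+(1-\beta)z(x)z(x)^\top$ with $\beta\le\frac12$. Lemma 2 gives $Q_{t+n+1}(x)\le2$. If this iterate belonged to $\mathcal V$, then $Q_*(x)\le4$ and hence $w^-(x)\le C$, contradicting (16). So the iterate leaves $\mathcal V$ in both cases.

Almost surely on $\Omega_T$, we therefore have $\mathbb P(\Omega_T\mid\mathcal F_{t+1})\le\frac12$ infinitely often. Lévy's zero–one law forces $\mathbb P(\Omega_T)=0$ for every $T$. Since $\mathcal E$ is bounded away from zero outside $\mathcal V$, part 3 follows. ∎

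**Remark 1 (Ordinary gradients).** Let $\vartheta$ be a smooth nondegenerate parametrization of the Gaussian family near the optimum $\vartheta_*$. If $\gamma<k$, the update $\vartheta_{t+1}=\vartheta_t+\eta_t\nabla\log q_{\vartheta_t}(X_{t+1})$ also converges to $\vartheta_*$ with probability zero.

To see this, replace $\mathcal V$ by a ball around $\vartheta_*$ whose image lies in $\mathcal V$. On $\Omega_T$, the bound $Q_*\le6\log t$ follows directly from the Gaussian tails of the proposals, so (16) holds as before. For large $|x|$, the score has norm of order $|x|^2$, and its derivative is $O(|x|^2)$. Each step spent at $x$ thus raises $\log q_\vartheta(x)$ by at least $c\eta_t|x|^4$, because $\eta_t|x|^2\to0$. After $n$ steps the increase is at least $c|x|^4$. This exceeds the $O(|x|^2)$ oscillation of $\log q_\vartheta(x)$ over the ball, so the iterate must leave it.

## B Proof of Lemmas

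**Proof of Lemma 1.** (a) The upper bound and the IMH case follow from the formulas for $\psi_A$. For CIS, the other $N-1$ weights are all at most $W$ with probability at least $2^{1-N}$. Hence $\psi_A(x,y)\ge2^{1-N}N\pi(y)/((N+1)W)\ge2^{-N}\pi(y)/W$.

(b) For CIS, each candidate of positive weight contributes $\max_iw(Y^i)/\sum_iw(Y^i)\le1$ to the conditional mean of $e^L$. A candidate of maximal weight is selected with probability at least $1/(N+1)$. For IMH, acceptance and rejection each contribute at most one, and $w(X')\ge w(Y^1)$ always.

(c) The formula for $q_A$ gives $|\log q_{A'}(y)-\log q_A(y)|\le(p+1)\delta Q_A(y)$. Thus $\|q_A-q_{A'}\|_{\rm TV}\le\mathbb E_{q_A}|\log(q_{A'}/q_A)|\le C\delta$, and the candidates can be coupled to agree except with probability $C\delta$.

For equal candidates, each selection probability of CIS, and the acceptance probability of IMH, changes by a factor in $[e^{-2V},e^{2V}]$, where $V=(p+1)\delta\sum_{i=0}^NQ_A(Y^i)$. This costs at most $2V$ in total variation, and $\mathbb EV\le C\delta Q_A(x)$. ∎

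**Proof of Lemma 2.** The two identities are the matrix determinant lemma and the Sherman–Morrison formula. With $Q=Q_A(x)\ge1$, we have $\max\{1,\eta Q\}\le v\le Q$. This gives the bound on $Q_{A'}(x)$, and also

$$2\log\frac{q_{A'}(x)}{q_A(x)}=-d\log(1-\eta)-\log v+Q\Big(1-\frac1v\Big)\ge v-1-\log v\ge0.\qquad∎$$

**Proof of Lemma 3.** Fix an admissible window and drop its index. Put $\epsilon=2^{-N}\pi(E)/W$, $s=\epsilon\mathbf 1_E$ and $\mu=\pi(\cdot\mid E)$. By Lemma 1(a), the kernel $R(x,dy)=P_\tau(x,dy)-s(x)\mu(dy)$ is nonnegative.

Following the splitting construction of Nummelin (1984), let $g=\sum_{i\ge0}R^if$. Since $s=1-R1$, we have $\sum_iR^is\le1$. Therefore $\|g\|_\infty\le\|f\|_\infty/\epsilon\le\tau^{\gamma/5}$ for large $\tau$.

By construction, $g-P_\tau g=f-s\,\mu(g)$. Integrating against $\pi$ gives $\mu(g)=0$, so $g-P_\tau g=f$. Consequently,

$$\sum_{t\in I}f(X_t)=g(X_\tau)-g(X_{\tau+\ell})+\sum_{t\in I}\big[g(X_{t+1})-P_tg(X_t)\big]+\sum_{t\in I}(P_t-P_\tau)g(X_t).$$

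By Azuma's inequality, the martingale sum exceeds $\|g\|_\infty\sqrt\ell\log\tau$ in absolute value with conditional probability at most $2e^{-(\log\tau)^2/8}$. This is summable over windows. By (3), (4) and Lemma 1(c), each term of the last sum is eventually at most $C\|g\|_\infty\tau^{-\gamma/3}\log\tau$ in absolute value. Hence, eventually,

$$\frac1\ell\Big|\sum_{t\in I}f(X_t)\Big|\le C\tau^{\gamma/5-\gamma/4}\log\tau\to0.$$

Shifting the index changes this average by at most $2\|f\|_\infty/\ell=o(1)$. Inserting the ratios $\eta_t/\eta_\tau=1+O(\tau^{-1/2})$ also changes it by $o(1)$. ∎

**Proof of Lemma 4.** Write $\nu=\nu_t$, $\bar A=\int zz^\top d\nu$ and $\hat z=\bar A^{-1/2}z$, so that $\int\hat z\hat z^\top d\nu=I$. The function $\varphi=(\lambda U-\log F_t(\lambda))_+$ is convex. It satisfies $\int\varphi^2d\nu\le1$, because $u_+^2\le e^u$.

Put $R=1+\sqrt{C_0}$ and $r=C_0R^2$. Consider the compact convex set

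$$\mathcal C=\Big\{\int\hat z\,h\,d\nu:\ h\ge1,\ \|h\|_{L^2(\nu)}\le R\Big\}\subset\mathbb R^p.$$

For $|e|\le1$, the functions $1+(e^\top\hat z)_+$ and $1+(e^\top\hat z)_-$ are both feasible, and their images differ by $e$. So $\mathcal C-\mathcal C$ contains the unit ball. The inequality of Rogers and Shephard (1957), $\operatorname{vol}(\mathcal C-\mathcal C)\le\binom{2p}p\operatorname{vol}(\mathcal C)$ for convex bodies in $\mathbb R^p$, gives $\operatorname{vol}(\mathcal C)\ge c$.

For feasible $h$, write $\int zh\,d\nu=s\,z(y)$, where $s=\int h\,d\nu\in[1,R^2]$ and $y$ is the mean of $h\nu/s$. The Jensen and Cauchy–Schwarz inequalities give $\varphi(y)\le R\le r$. Bessel's inequality gives $|\hat z(y)|\le R$, so $Q_t(y)\le r$ by (5). Thus $y\in D_t(\lambda)$, and

$$\bar A^{1/2}\mathcal C\subseteq\{s\,z(y):0\le s\le R^2,\ y\in D_t(\lambda)\}.$$

The right side has volume $R^{2p}\operatorname{vol}(D_t(\lambda))/p$. The left side has volume at least $c\sqrt{\det A_t}$, by (5). ∎

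**Proof of Lemma 5.** By (3) and Lemma 1(c), eventually $q_s(B_j)\ge c_2$ throughout $[\tau_j,\tau_{j+2})$. Consider a stretch of $J=J_j$ consecutive times in this interval.

The probability that $q_s(B_j)\ge c_2$ and $Y_s^1\notin B_j$ at all these times is at most $(1-c_2)^J\le\tau^{-3}$. By Lemma 1(b) and Markov's inequality, the sum of the losses $L_s$ over the stretch exceeds $J\log(N+1)+3\log\tau$ with probability at most $\tau^{-3}$. There are at most $\tau$ stretches for large $j$, so eventually neither event occurs.

For $t$ in the stated range, choose $s\in(t-J,t]$ with $Y_s^1\in B_j$. By the definition of the losses and (4),

$$\log w_\tau(X_{t+1})\ge\log w_\tau(Y_s^1)-\sum_{u=s}^t(L_u+1).$$

Up to an additive constant, $\log w_\tau=-U-b+Q_\tau/2$. Hence

$$U(X_{t+1})\le U(Y_s^1)+2\bar b+5\log\tau+J\big(1+\log(N+1)\big),$$

which is the claim once $\log\tau\ge2\bar b$. ∎

**Proof of Lemma 6.** We adapt the argument of Borell (1974). The measure $\mu=e^{-U}dx$ is log-concave (Prékopa, 1973), meaning that

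$$\mu((1-\theta)S+\theta T)\ge\mu(S)^{1-\theta}\mu(T)^\theta$$

for Borel sets $S,T$ and $0<\theta<1$. Put $s^2=10e^{2\bar b}M$, $\rho_0=64s^2$ and $S=\{Q_A\le s^2\}$. The mean of $Q_A$ under $\mu(\cdot\mid E)$ is at most $e^{2\bar b}M$. Markov's inequality therefore gives $\mu(E\setminus S)\le\mu(S)/9$.

For $i\ge0$, let $T_i=\{2^{i+3}s<\sqrt{Q_A}\le2^{i+4}s\}$ and $\theta=2^{-i-2}$. Since $\sqrt{Q_A}$ is a norm of the affine map $z$,

$$(1-\theta)S+\theta T_i\subseteq\{s<\sqrt{Q_A}\le5s\}\subseteq E\setminus S.$$

Log-concavity now yields $\mu(T_i)\le9^{-2^{i+2}}\mu(S)$. Summing over the shells gives $\int Q_A\,d\mu\le128s^2\mu(\mathbb R^d)$. Hence

$$\operatorname{tr}(A^{-1}A_*)=\mathbb E_\pi Q_A\le128e^{2\bar b}s^2=:C_2,$$

which implies $A_*\preceq C_2A$. ∎

**Proof of Lemma 7.** By Hölder's inequality, $\mathcal D=\{\mathcal I<\infty\}$ is convex. It contains $(\frac12,0)$ and $(2,0)$, because $\pi(x)\le Ce^{-c|x|}$.

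Suppose $\alpha'>1$ and $(\alpha',\alpha'-1)$ lies in the closure of $\mathcal D$. Then the open triangle spanned by these three points lies in $\mathcal D$. This triangle contains $(\alpha,\alpha-1)$ for every $1<\alpha<\alpha'$.

Choosing $\alpha'\in(\alpha,\alpha_*)$ proves the first claim. The same observation shows that $(\alpha',\alpha'-1)$ cannot lie in the closure of $\mathcal D$ when $\alpha'>\alpha_*$, which is the second claim. ∎
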